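# Causal inference with many confounders missing not at random: optimal rates without assuming completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

When confounders are missing not at random but independently of the outcome, the average causal effect is identified under a completeness condition. This condition gives no rate of convergence, and it already fails in the normal linear model with two continuous confounders. We construct a confidence interval that does not use completeness and is valid in finite samples over a Sobolev model. For almost every outcome model, in the sense of prevalence, the interval shrinks at a polynomial rate, although the outcome is scalar and the number of missing confounders is arbitrary. We find the exponent exactly and show that no valid interval improves on it. The exponent is always below one half, and it jumps at a critical ratio of smoothness to dimension.

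*Keywords*: Completeness; Honest confidence interval; Ill-posed inverse problem; Outcome-independent missingness; Prevalence

## 1 Introduction

Adjustment for confounding requires measured confounders, and in observational studies the chance that a confounder is recorded often depends on its value. Yang, Wang and Ding (2019), extending Ding and Geng (2014), proposed to assume only that missingness is independent of the outcome given the treatment and the confounders. The outcome then serves as a shadow variable (D'Haultfœuille, 2010), and the odds of missingness solve an integral equation. They identified the average causal effect under a completeness condition and gave a consistent estimator. They obtained no rate, and left the validity of their confidence intervals open. Zuo, Wang and Yang (2026) study conditional effects under related mechanisms.

Completeness is a demanding requirement here, because one scalar outcome must reveal the joint distribution of all the confounders. With continuous variables it cannot be tested (Canay, Santos and Shaikh, 2013). The usual defence is that it holds generically (Andrews, 2017; Chen et al., 2014). As Chen et al. point out, their genericity argument says nothing about the strength of identification, and so gives no guidance for inference.

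Existing rates for such equations therefore rest on further assumptions about the unknown operator. Link conditions specify its degree of ill-posedness (Hall and Horowitz, 2005; Chen and Reiss, 2011; Breunig and Johannes, 2016). Root-$n$ results require the target to lie in the range of its adjoint (Severini and Tripathi, 2012; Bennett et al., 2022; Li, Miao and Tchetgen Tchetgen, 2023). Santos (2012) gives tests that allow identification to fail. Smucler, Robins and Rotnitzky (2025) show that uniformly valid confidence sets must be wide at some laws. These results do not say how accurately the effect can be learned at a typical law.

We answer this question. Suppose that there are $p$ continuous confounders, that the model has $s$ derivatives in the confounders, and that the outcome density has $t$ derivatives in the outcome. Define

$$
\gamma_+=\frac{2s}{4s+p},\qquad \gamma_-=\frac{2s+p}{4s+4pt+2p}. \tag{1}
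$$

For almost every outcome model, the optimal length of a valid confidence interval is $n^{-\gamma_++o(1)}$ if $s>pt$, and $n^{-\gamma_-+o(1)}$ if $s<pt$. The two exponents do not agree at $s=pt$. There the optimal length attains each of them along a subsequence of sample sizes. A single interval achieves all these rates, and it remains valid where the effect is not identified. We also show that the range condition fails for almost every outcome model, as does the usual link condition when $s<pt$.

The lower bounds come from a feature of the causal problem. The regression function of one treatment arm can be appended as an extra row to the operator of the other arm. A stability inequality for this matrix gives the upper bounds, and the same inequality for its transpose gives the matching lower bounds.

## 2 Setup and assumptions

### 2.1 Potential outcomes and outcome-independent missingness

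Let $A\in\{0,1\}$ be the treatment, $X\in[0,1]^p$ the confounders, and $Y=Y(A)\in[0,1]$ the outcome. The vector $R\in\{0,1\}^p$ indicates which components of $X$ are recorded, and $X_R$ denotes these components. We observe $n$ independent copies of $(A,R,X_R,Y)$. The target is $\tau=E\{Y(1)-Y(0)\}$.

**Assumption 1.** $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X$.

**Assumption 2.** $R\perp\!\!\!\perp Y\mid (A,X)$.

Let $f_a(y\mid x)$ be the density of $Y$ given $A=a$ and $X=x$, with mean $\mu_a(x)$, and let $\theta=\mu_1-\mu_0$. We call $(f_0,f_1)$ the outcome model. Let $q_a(x)=f(A=a,x,R=1_p)$ be the complete-case density, and define the odds

$$
\xi_{ra}(x)=\frac{\mathrm{pr}(R=r\mid A=a,x)}{\mathrm{pr}(R=1_p\mid A=a,x)},\qquad \xi_a=\sum_{r\ne 1_p}\xi_{ra}.
$$

Define the operator $K_ah(y)=\int f_a(y\mid x)h(x)\,\mathrm dx$. Assumptions 1 and 2 give

$$
\tau=\sum_{a=0}^1\int\theta\, q_a(1+\xi_a)\,\mathrm dx,\qquad b_a=K_a(q_a\xi_a), \tag{2}
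$$

where $b_a(y)=f(A=a,y,R\neq1_p)$. The observed data determine $f_a$, $q_a$ and $b_a$. The difficulty is to recover enough of $\xi_a$ from the second equation.

### 2.2 Smoothness of the model

Let $\{\phi_j\}$ and $\{\psi_k\}$ be orthonormal boundary-corrected wavelet bases of $L^2[0,1]^p$ and $L^2[0,1]$ (Cohen, Daubechies and Vial, 1993). We order them from coarse to fine and take their regularity to exceed the smoothness indices below. After a rotation of the coarsest functions, $\phi_1=\psi_1=1$ and $\psi_2(y)=12^{1/2}(y-1/2)$. The bases satisfy

$$
\sup_x\sum_{j\le J}\phi_j(x)^2\lesssim J,\qquad \sup_y\sum_{k\le J}\psi_k(y)^2\lesssim J, \tag{3}
$$

where $\lesssim$ hides a constant factor.

We identify a function $h$ with its coefficient sequence, and write $h_{\le J}$ and $h_{>J}$ for its truncations. Let $\|h\|_c^2=\sum_j j^{2c}h_j^2$ and $\|h\|=\|h\|_0$. Fix $s>p/2$ and put $\alpha=s/p>1/2$. Then $\|\cdot\|_\alpha$ is equivalent to the Sobolev norm of order $s$. In particular $\|h\|_\infty\lesssim\|h\|_\alpha$ and $\|gh\|_\alpha\lesssim\|g\|_\alpha\|h\|_\alpha$. If $\inf h>0$, then $\|1/h\|_\alpha$ is bounded in terms of $\|h\|_\alpha$ and $\inf h$.

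**Assumption 3.** For a known $B$ and $a=0,1$, we have $q_a\ge1/B$, $f_a\le B$, and $\|q_a\|_\alpha,\|\xi_a\|_\alpha,\|\mu_a\|_\alpha\le B$.

Let $\mathcal M$ be the set of laws satisfying Assumptions 1–3. Yang et al. (2019) also place the odds in a known Sobolev ball of order above $p/2$, in order to regularize their estimator. Nothing in $\mathcal M$ requires $Y$ to carry information about $X$.

### 2.3 Almost every outcome model

Write the outcome model as

$$
f_a(y\mid x)=1+\sum_{k\ge2}\sum_{j\ge1}F_{a,kj}\,\psi_k(y)\phi_j(x).
$$

Let $\mathcal F$ be the Hilbert space of pairs $F=(F_0,F_1)$ with $\sum_{a,k,j}(j^\alpha\vee k^t)^2F_{a,kj}^2<\infty$. These are the outcome models with $s$ derivatives in $x$ and $t$ derivatives in $y$. Throughout, $t>0$ and

$$
1/\alpha+1/t<2. \tag{4}
$$

By (3) and the inequality $JM\le(J^\alpha\vee M^t)^{1/\alpha+1/t}$, applied to dyadic blocks, the norm of $\mathcal F$ then dominates the supremum norm. The models bounded away from zero therefore form a nonempty open subset of $\mathcal F$.

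**Definition 1** (Christensen, 1972; Hunt, Sauer and Yorke, 1992). A Borel property holds for *almost every* $F\in\mathcal F$ if there is a random element $W$ of $\mathcal F$ such that, for every fixed $F$, the sum $F+W$ has the property with probability one.

This notion is called prevalence. In finite dimensions it means Lebesgue almost everywhere. Prevalent sets are dense and are closed under countable intersections. Our exceptional set concerns the outcome model only. The confounder distribution, the propensity score and the missingness mechanism are arbitrary subject to Assumption 3.

## 3 Nonparametric identification and its strength

### 3.1 Failure of completeness

**Example 1.** Let $p\ge2$, and suppose that $f_a(y\mid x)$ depends on $x$ only through $\beta^{\mathrm T}x$. Any nonzero bounded $g$ with $E\{g(X)\mid\beta^{\mathrm T}X,A=a,R=1_p\}=0$ violates completeness. Thus the normal linear model with several continuous confounders is not bounded complete, contrary to Proposition S2 in the arXiv version of Yang et al. (2019).

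The effect itself can be unidentified. Take $f_1=1+(x_1-1/2)(y-1/2)$, $f_0=1+(x_2-1/2)(y-1/2)$ and $h=x_2-1/2$. Then $K_1h=0$ and $\langle\theta,h\rangle\ne0$. Adding a small multiple of $h/q_1$ to $\xi_{0_p,1}$ changes $\tau$ but not the law of the observed data.

Le et al. (2026) study related obstructions for parametric mixture kernels. Example 1 shows that no uniform rate over $\mathcal M$ is possible.

### 3.2 Stability for almost every outcome model

From now on $L$ and $M$ denote powers of two. We write $U\lessapprox V$ if, for every $\delta>0$, we have $U\le M^\delta V$ for all sufficiently large $M$. The threshold may depend on $\delta$ and on the outcome model, but not on the function $h$. Put

$$
u=\alpha\vee t,\qquad \varepsilon_M=M^{-(\alpha+u+1/2)},
$$

and define the modulus of continuity

$$
\omega_M=\sup\Big\{|\langle\theta,h\rangle|:\ \int h=0,\ \ \|h\|_\alpha+\|K_1h\|/\varepsilon_M\le1\Big\}.
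$$

**Theorem 1.** *Let $v=u$ if $\alpha>t$, and $v=1/2$ if $\alpha<t$. For almost every $F\in\mathcal F$ and for $a=0,1$, the following hold.*

*(i) The operator $K_a$ is injective on $L^2$, its $k$th singular value is $k^{-u-1/2+o(1)}$, and*

$$
\|h\|\lessapprox M^{-\alpha}\big\{\|h\|_\alpha+\|(K_ah)_{\le M}\|/\varepsilon_M\big\}.
$$

*(ii) $|\langle\theta,h\rangle|\lessapprox M^{-\alpha-v}\big\{\|h\|_\alpha+\|(K_ah)_{\le M}\|/\varepsilon_M\big\}$.*

*(iii) $M^{-\alpha-v}\lessapprox\omega_M$.*

*If $\alpha=t$, then (i) holds, (ii) holds with $v=1/2$, and (iii) holds with $v=u$. Moreover, (ii) holds with $v=u$ for both arms along one infinite set of $M$, and (iii) holds with $v=1/2$ along another.*

Let $\mathcal F_0$ be the set on which these conclusions hold. By (2) and injectivity, $\tau$ is identified on $\mathcal F_0$ for every $p$. This qualitative statement is a version of the genericity results of Andrews (2017) and Chen et al. (2014). The exponents are the new part.

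**Remark 1.** Two standard conditions fail on $\mathcal F_0$. The range condition $\theta=K_1^*g$ with $g\in L^2$ would give $\omega_M\le\|g\|\varepsilon_M$, contradicting (iii). The singular values in (i) suggest the link condition $\|K_1h\|\gtrsim\|h\|_{-u-1/2-\delta}$. Splitting $h$ at $M$, this would give $\omega_M\lesssim M^{-2\alpha+\delta}$, contradicting (iii) when $\alpha<t$ and $\delta<\alpha-1/2$. In that regime, inserting the true degree of ill-posedness into the usual rate formula gives the wrong rate.

### 3.3 An augmented matrix and its transpose

Let $T_a$ be the matrix whose rows $k\ge2$ are those of $F_a$ and whose first row is the row $k=2$ of $F_{1-a}$. Up to scale, this first row contains the coefficients of $\mu_{1-a}-1/2$. Therefore

$$
(K_ah)_1=h_1,\qquad (K_ah)_k=(T_ah)_k\ \ (k\ge2),\qquad \langle\theta,h\rangle=12^{-1/2}\{(T_1h)_2-(T_1h)_1\}. \tag{5}
$$

Say that a matrix $T$ has type $(c,d)$ if $\sum_{k,j}(j^c\vee k^d)^2T_{kj}^2<\infty$. Then $T_0$ and $T_1$ have type $(\alpha,t)$, and $T_1^{\mathrm T}$ has type $(t,\alpha)$. In each case $c,d>1/2$ and $c\vee d=u$. Put

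$$
D_M(h)=\Big\{\sum_{k=2}^M(Th)_k^2\Big\}^{1/2}.
$$

Say that $T$ has *order* $v$ if

$$
\|h\|_{-c}\lessapprox M^{-v}\big\{M^{u+1/2}D_M(h)+\|h\|\big\}\qquad(h\in\ell^2). \tag{6}
$$

**Proposition 1.** *For almost every $F$, each $T\in\{T_0,T_1,T_1^{\mathrm T}\}$, with the type $(c,d)$ given above, has the following properties.*

*(a) If $D_M(h)=0$ for all $M$, then $h=0$. Also $\|h\|\lessapprox M^{u+1/2}D_M(h)+\|h_{>M/8}\|$.*

*(b) $T$ has order $1/2$ if $c\le d$, and order $u$ if $c>d$.*

*(c) If $c=d$, then $T$ has order $u$ along an infinite set of $M$. The same set serves for $T_0$ and $T_1$.*

The proof is in §S1. We also use the following form of the Hahn–Banach theorem. Let $S$ be a linear map into a Hilbert space, and suppose that $|\langle\theta,h\rangle|\le c_1\|Sh\|+c_2\|h\|_\alpha$ on a subspace. Extending the functional from the graph of $S$ gives a vector $g$ such that, on this subspace,

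$$
\|g\|\le c_1,\qquad|\langle\theta,h\rangle-\langle g,Sh\rangle|\le c_2\|h\|_\alpha. \tag{7}
$$

*Proof of Theorem 1.* Injectivity and the inequality in (i) follow from (5) and Proposition 1(a). Restricting (a) to vectors supported on $j\le M/8$ gives the lower bound on the singular values. For the upper bound, deleting the first $k$ rows or the first $k$ columns of $K_a$, whichever is better, leaves Hilbert–Schmidt norm $O(k^{-u})$. Hence the $2k$th singular value is $O(k^{-u-1/2})$.

For (ii), use $|\langle\theta,h\rangle|\le\|\theta\|_\alpha\|h\|_{-\alpha}$, apply (6) to $T_a$, and bound $\|h\|$ by (i).

For (iii), apply (7) with $S=K_1$ on the subspace $h_1=0$, with $c_1=\omega_M/\varepsilon_M$ and $c_2=\omega_M$. By (5), on this subspace

$$
\langle\theta,h\rangle-\langle g,K_1h\rangle=\langle z,T_1h\rangle,\qquad z=(-12^{-1/2},\ 12^{-1/2}-g_2,\ -g_3,\ -g_4,\ldots).
$$

Thus $\sum_{j\ge2}j^{-2\alpha}(T_1^{\mathrm T}z)_j^2\le\omega_M^2$, so that $D_M(z)\le M^\alpha\omega_M$ for the matrix $T_1^{\mathrm T}$. Also $\|z\|\le1+\omega_M/\varepsilon_M$. If $T_1^{\mathrm T}$ has order $v'$, then (6) gives

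$$
12^{-1/2}\le\|z\|_{-t}\lessapprox M^{-v'}(1+2\omega_M/\varepsilon_M).
$$

Since $v'\ge1/2$, it follows that $\varepsilon_MM^{v'}\lessapprox\omega_M$. This is (iii) with $v=u+1/2-v'$. Proposition 1 gives $v'=1/2$ if $t\le\alpha$ and $v'=u$ if $t>\alpha$. If $t=\alpha$, it also gives $v'=u$ along an infinite set. $\square$

## 4 Estimation of the average causal effect

### 4.1 A confidence interval that does not require identification

We use the first half of the sample to localize the law, and then choose the best linear statistic for the second half. The construction adapts the affine intervals of Donoho (1994) and the localization of Ignatiadis and Wager (2022) to an unknown operator.

Let $\Delta=I(R=1_p)$ and $Z=(A,\Delta,\Delta X,Y)$. Define $G_ah=K_a(q_ah)$, so that $b_a=G_a\xi_a$. The coefficients of $G_a$ and $b_a$ are

$$
G_{a,kj}=E\{I(A=a)\Delta\,\psi_k(Y)\phi_j(X)\},\qquad b_{a,k}=E\{I(A=a)(1-\Delta)\psi_k(Y)\}.
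$$

Fix a confidence level $1-\kappa$, and let $\eta=C_0n^{-1/2}\log n$.

**Step 1.** Estimate these coefficients by averages $\hat G_a$ and $\hat b_a$ over the first $\lceil n/2\rceil$ observations. Let $\mathcal C$ be the set of $P\in\mathcal M$ such that, for $a=0,1$ and all $J\le n$,

$$
\|(G_a-\hat G_a)_{J\times J}\|_{\mathrm{op}}+\|(b_a-\hat b_a)_{\le J}\|<\eta J^{1/2}. \tag{8}
$$

The subscript $J\times J$ denotes the leading block.

**Step 2.** Let $n_2=\lfloor n/2\rfloor$. For a square-integrable function $w$ of $Z$, define

$$
\ell(w)=\sup_{P\in\mathcal C}\Big[|E_Pw-\tau(P)|+\{2E_Pw^2/(\kappa n_2)\}^{1/2}\Big],
$$

with $\ell=0$ if $\mathcal C$ is empty. Let $\hat w$ be the first member of a fixed dense sequence in $L^2$ with $\ell(\hat w)\le\inf\ell+1/n$.

**Step 3.** Let $\hat\tau$ be the average of $\hat w(Z)$ over the remaining $n_2$ observations. Report $I_n=[\hat\tau-\ell(\hat w),\ \hat\tau+\ell(\hat w)]$.

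The densities of $Z$ are uniformly bounded over $\mathcal M$, so $\ell$ is continuous on $L^2$ and $\hat w$ exists. The strict inequality in (8) makes each $\ell(w)$ lower semicontinuous in the sample averages, so $I_n$ is measurable. The procedure uses $t$ only through the requirement that the wavelets be sufficiently regular.

**Theorem 2.** *There is a constant $C_0$, depending only on $\alpha$, $B$, $\kappa$ and the bases, such that for all $n\ge2$ and $P\in\mathcal M$,*

$$
\mathrm{pr}_P(P\notin\mathcal C)\le\kappa/n,\qquad \mathrm{pr}_P\{\tau(P)\in I_n\}\ge1-\kappa.
$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $V_i$ be independent centred $d_1\times d_2$ matrices with operator norms at most $H$. If $\sum EV_iV_i^{\mathrm T}$ and $\sum EV_i^{\mathrm T}V_i$ have norms at most $\sigma^2$, then

$$
\mathrm{pr}\Big(\Big\|\sum V_i\Big\|_{\mathrm{op}}\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2\sigma^2+2Hx/3)\}.
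$$

By (3) and boundedness of the densities, both terms in (8) have $H\lesssim J$ and $\sigma^2\lesssim nJ$. For $J\le n$ and $C_0\ge1$, each term is therefore at least $\eta J^{1/2}/2$ with probability at most $2n\exp(-c_0C_0\log n)$, for a constant $c_0>0$. A union bound gives the first claim for large $C_0$. On the event $P\in\mathcal C$, Chebyshev's inequality applied to the second half bounds the conditional probability of noncoverage by $\kappa/2$. $\square$

### 4.2 Rate of convergence

Let $\gamma=(\alpha+v)/(2\alpha+2u+1)$. In the notation of (1), $\gamma=\gamma_+$ if $s>pt$ and $\gamma=\gamma_-$ if $s<pt$.

**Theorem 3.** *Let $P\in\mathcal M$ have its outcome model in $\mathcal F_0$. For every $\delta>0$,*

$$
\mathrm{pr}_P\big(|I_n|\le n^{-\gamma+\delta}\big)\to1.
$$

*If $s=pt$, this holds with $\gamma=\gamma_-$, and with $\gamma=\gamma_+$ along a subsequence that depends only on the outcome model.*

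The proof is in §S2. For example, if $s=t$ and $p\ge2$, the exponent exceeds $1/(2p+2)$.

### 4.3 Optimality

Call $P\in\mathcal M$ *interior* if $\inf f_1>0$, $\inf\xi_{0_p,1}>0$ and $\|\xi_1\|_\alpha<B$. The second condition says that the $p$ confounders can be missing together.

**Theorem 4.** *Let $P$ be interior, with outcome model in $\mathcal F_0$. Let $I_n'$ be any intervals based on the observed data such that $\liminf_n\inf_{Q\in\mathcal M}\mathrm{pr}_Q\{\tau(Q)\in I_n'\}\ge1-\kappa$. For every $\delta>0$,*

$$
\liminf_n\ \mathrm{pr}_P\big(|I_n'|\ge n^{-\gamma-\delta}\big)\ge1-2\kappa.
$$

*If $s=pt$, this holds with $\gamma=\gamma_+$, and with $\gamma=\gamma_-$ along a subsequence that depends only on the outcome model.*

*Proof.* Let $M$ be the largest power of two not exceeding $n^{1/(2\alpha+2u+1)}$. Then $\varepsilon_M\asymp n^{-1/2}$ and $M^{-\alpha-v}\asymp n^{-\gamma}$. By Theorem 1(iii), for large $n$ there is an $h$ with

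$$
\int h=0,\qquad\|h\|_\alpha\le1,\qquad\|K_1h\|\le\varepsilon_M,\qquad|\langle\theta,h\rangle|\ge n^{-\gamma-\delta/2}.
$$

Define $P_n$ by adding $h/(q_1\log n)$ to $\xi_{0_p,1}$, keeping $q_a$, $f_a$ and the other odds fixed. Draw the potential outcomes independently of $(A,R)$ given $X$. Total mass is unchanged and $P$ is interior, so $P_n\in\mathcal M$ for large $n$. By (2),

$$
|\tau(P_n)-\tau(P)|=|\langle\theta,h\rangle|/\log n\ge n^{-\gamma-\delta}.
$$

The two observed-data laws differ only on $\{A=1,R=0_p\}$, where only $Y$ is recorded. There the density under $P$ is bounded away from zero, and it changes by $K_1h/\log n$. The chi-squared divergence per observation is thus $o(1/n)$, and the total variation distance between the laws of the samples tends to zero. Under $P$, the interval $I_n'$ therefore contains both $\tau(P)$ and $\tau(P_n)$ with probability at least $1-2\kappa-o(1)$.

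For the subsequence, take $n=\lceil M^{2\alpha+2u+1}\rceil$ with $M$ in the infinite set of Theorem 1. $\square$

The laws $P$ and $P_n$ have the same complete-case distribution. The lower bound therefore holds even if the operator is known, and by Theorem 3 estimating the operator costs nothing in the exponent. The same two laws bound point estimation: under at least one of them, any estimator errs by $n^{-\gamma-\delta}/2$ or more with probability at least $1/2-o(1)$.

**Remark 2.** The rates are pointwise, and exact up to a factor $n^{o(1)}$. The exceptional set contains every infinitely differentiable outcome model, because its singular values decay faster than Theorem 1(i) allows. At such models $I_n$ keeps its coverage, but it need not shrink, as Example 1 shows. If the confounders are never all missing together, Theorem 3 still applies, but faster rates may be possible. We do not address the efficient computation of $\hat w$.

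# Supplementary material

## S1 Proof of Proposition 1

### S1.1 An inequality for one block of rows

The first lemma recovers the leading coordinates of $h$ while controlling interference from the others. Its bound on the smallest singular value uses the rotation argument of Sankar, Spielman and Teng (2006).

**Lemma S1.** *Let $m\ge4L$ be even, and let $S=(S_1,S_2)$ be a random matrix with $m$ rows, where $S_1$ has $L$ columns and is independent of $S_2$. Suppose that the entries of $S_1$ are independent and Gaussian, with arbitrary means and variances at least $\sigma^2$. Let $w_j\ge1$, and suppose that $\rho^2=\sum_k\sum_{j>L}w_j^2S_{kj}^2$ is finite. With probability at least $1-e^{-m}$, for all $h\in\ell^2$,*

$$
\|h_{\le L}\|\le\frac{C}{\sigma m^{1/2}}\Big\{\|Sh\|+\frac{\rho}{m^{1/2}}\Big(\sum_{j>L}\frac{h_j^2}{w_j^2}\Big)^{1/2}\Big\},
$$

*where $C$ is universal.*

*Proof.* Write $S_1=S_0+\sigma\Gamma$, with $\Gamma$ standard Gaussian and independent of $(S_0,S_2)$, and condition on $(S_0,S_2)$. Let the orthonormal rows of $\Pi$ be left singular vectors of $S_2\,\mathrm{diag}(w)$ for its $m/2$ smallest singular values. Then

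$$
\|\Pi S_2\,\mathrm{diag}(w)\|_{\mathrm{op}}\le\rho(2/m)^{1/2}.
$$

The $(m/2)\times L$ matrix $V=\Pi S_1/\sigma$ has independent Gaussian entries of unit variance. Fix a unit vector $z$, and rotate the columns so that $z$ is the first coordinate vector. Then $\{z^{\mathrm T}(V^{\mathrm T}V)^{-1}z\}^{-1}$ is the squared distance from the first column to the span of the others. Given the others, it is noncentral chi-squared with $\nu=m/2-L+1\ge m/4$ degrees of freedom. For $\epsilon<1/e$, it is therefore at most $\epsilon\nu$ with probability at most $(e\epsilon)^{\nu/2}$.

Take a $1/2$-net of the unit sphere with at most $5^L$ points. The norm of $(V^{\mathrm T}V)^{-1/2}$ is at most twice its maximum over the net. Hence the smallest singular value of $V$ is at least $(\epsilon m)^{1/2}/4$, except with probability $5^{m/4}(e\epsilon)^{m/8}$. This is at most $e^{-m}$ for a small universal $\epsilon$. The lemma follows from

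$$
\sigma\|Vh_{\le L}\|\le\|Sh\|+\|\Pi S_2h_{>L}\|.\qquad\square
$$

### S1.2 The random perturbation

The main part of $W$ has, in both arms, independent centred Gaussian entries with standard deviations

$$
\sigma_{kj}=\big\{(j^\alpha\vee k^t)(jk)^{1/2}\log(2j)\log(2k)\big\}^{-1}.
$$

Its expected squared norm in $\mathcal F$ is finite. When $\alpha\neq t$, this is all of $W$.

When $\alpha=t$, we add two further independent parts. For $i\ge2$, put

$$
\Lambda_i=\{2^l:(i-1)!<l\le i!\},\qquad\lambda_i=(i!)^{-1/2}/\log(2i).
$$

Let $\zeta_i$ and $\zeta_i'$ be independent Bernoulli variables with mean $1/i$.

- If $\zeta_i=1$, then for each $L\in\Lambda_i$ and in both arms, add independent $N(0,\lambda_i^2L^{-2\alpha-2})$ variables to the entries with $4L<k\le8L$ and $j\le L$.
- If $\zeta_i'=1$, do the same for the entries with $2\le k\le L$ and $4L<j\le8L$.

Each added block has expected squared norm $O(\lambda_i^2)$. The total expected squared norm is thus at most a multiple of $\sum_i\{i\log^2(2i)\}^{-1}<\infty$.

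Fix $F$, and form the three matrices from $F+W$. We show that they have the stated properties almost surely. These properties are Borel, because each is implied by, and will be proved as, a countable combination of inequalities that define closed subsets of $\mathcal F$.

### S1.3 The basic inequality and part (a)

Let $T$ be one of the three matrices, with type $(c,d)$, and let $2\le L\le M/8$. Condition on the additional parts of $W$, if any. The entries of $T$ are distinct entries of $F+W$, so they are independent and Gaussian. For $M/2<k\le M$ and $j\le L$, their standard deviations are at least

$$
\big\{(L^c\vee M^d)(LM)^{1/2}\log(2L)\log(2M)\big\}^{-1}.
$$

This includes the first column of $T_1^{\mathrm T}$, because $L\ge2$.

Apply Lemma S1 to these rows, with $m=M/2$ and $w_j=j^c\vee M^d$. Since $T$ has type $(c,d)$, the quantity $\rho$ is bounded uniformly in $L$ and $M$. The failure probabilities are summable. Hence, almost surely, for all large $M$, all $2\le L\le M/8$ and all $h$,

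$$
\|h_{\le L}\|\lesssim(\log M)^2L^{1/2}(L^c\vee M^d)\Big[D_M(h)+M^{-1/2}\Big\{\sum_{j>L}\frac{h_j^2}{(j^c\vee M^d)^2}\Big\}^{1/2}\Big]. \tag{S1}
$$

Suppose that $D_M(h)=0$ for all $M$. For fixed $L$, the right side of (S1) is $O\{(\log M)^2M^{-1/2}\}$, so $h=0$.

Next take $L=M/8$. Then $L^c\vee M^d\le M^u$, and $j^c\vee M^d\gtrsim M^u$ for $j>L$. Thus (S1) gives the inequality in (a).

### S1.4 Part (b)

Suppose that $c\le d$. Then (S1) gives

$$
\|h_{\le L}\|\lesssim(\log M)^2L^{1/2}\{M^uD_M(h)+M^{-1/2}\|h\|\}.
$$

Insert this in the dyadic bound

$$
\|h\|_{-c}\lesssim\sum_{2\le L\le M/8}L^{-c}\|h_{\le L}\|+M^{-c}\|h\|.
$$

Since $c>1/2$, it follows that $T$ has order $1/2$.

Now suppose that $c>d$. Put $U_L=\|h_{>L}\|_{-c}$, so that

$$
U_{L/2}\le U_L+2^cL^{-c}\|h_{\le L}\|. \tag{S2}
$$

Fix $0<\delta<c/d-1$, and let $L'$ be the power of two in $(L^{1+\delta}/2,L^{1+\delta}]$. Then $(L')^d\le L^c$. For all $L$ at least some $L_0$, inequality (S1) applies to the pair $(L,L')$ and gives

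$$
L^{-c}\|h_{\le L}\|\lesssim(\log L)^2\{L^{1/2}D_{L'}(h)+L^{-\delta/2}U_L\}. \tag{S3}
$$

By (S2),

$$
U_{L/2}\le\{1+C(\log L)^2L^{-\delta/2}\}U_L+C(\log L)^2L^{1/2}D_{L'}(h).
$$

The product of the factors in braces over all dyadic $L$ is finite. Iterate over $L=2L_0,\ldots,N$, where $N$ is the largest power of two not exceeding $M^{1/(1+\delta)}$. Then use (S3) once more at $L_0$. The result is

$$
\|h\|_{-c}\le\|h_{\le L_0}\|+U_{L_0}\lesssim(\log M)^2M^{1/2}D_M(h)+N^{-c}\|h\|.
$$

Since $N^{-c}\lesssim M^{-c+c\delta}$ and $\delta$ is arbitrarily small, $T$ has order $c=u$.

### S1.5 Part (c)

Let $c=d$. We treat $T_0$ and $T_1$ together, using the part of $W$ governed by the $\zeta_i$. The argument for $T_1^{\mathrm T}$ is identical with the $\zeta_i'$; its first column is perturbed because both arms are. Condition on the other two parts of $W$.

Define

$$
\rho_L^2=\sum_{4L<k\le8L}\ \sum_{j>L}j^{2c}T_{kj}^2,\qquad r_i=\sum_{L\in\Lambda_i}\rho_L^2,
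$$

where the first sum also runs over the matrices under consideration. In the rows $4L<k\le8L$, the remaining random part is supported on $j\le L$. Hence $\rho_L$ is fixed by the conditioning.

We have $\sum_ir_i<\infty$, so $\sum 1/i$ is finite over the indices with $r_i>1/i$. By the second Borel–Cantelli lemma, almost surely infinitely many $i$ satisfy both $\zeta_i=1$ and $r_i\le1/i$. For these $i$, put

$$
M=2^{i!+3},\qquad L_0=2^{(i-1)!}.
$$

Both $L_0$ and $\lambda_i^{-1}$ are $M^{o(1)}$.

Given the $\zeta_i$, apply Lemma S1 to the rows $4L<k\le8L$, with $\sigma=\lambda_iL^{-c-1}$ and $w_j=j^c$. The failure probabilities are again summable. With (S2), we obtain for all large such $i$ and all $L\in\Lambda_i$,

$$
U_{L/2}\le(1+C\rho_L/\lambda_i)U_L+C\lambda_i^{-1}L^{1/2}D_M(h).
$$

By the Cauchy–Schwarz inequality,

$$
\sum_{L\in\Lambda_i}\rho_L/\lambda_i\le(i!\,r_i)^{1/2}/\lambda_i\le i!\,i^{-1/2}\log(2i)=o(\log M).
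$$

Iteration over $\Lambda_i$ therefore gives

$$
U_{L_0}\le M^{o(1)}\{M^{1/2}D_M(h)+M^{-c}\|h\|\}.
$$

Finally, (S1) for the pair $(L_0,8L_0)$ gives $\|h_{\le L_0}\|\le M^{o(1)}\{D_M(h)+U_{L_0}\}$. Thus $T$ has order $c=u$ along these $M$. $\square$

## S2 Proof of Theorem 3

Denote the true law by $P^\circ$, and mark its components in the same way. Choose $M$ as in the proof of Theorem 4. By Theorem 2, we may work on the event $P^\circ\in\mathcal C$. Since $|I_n|\le2\inf\ell+2/n$, it suffices to show that $\inf\ell\lessapprox n^{-\gamma}$. The function $w$ used to bound the infimum may depend on $P^\circ$.

Let $P\in\mathcal C$, and put $H_a=G_a-G_a^\circ$ and $h_a=\xi_a-\xi_a^\circ$. Then $\|h_a\|_\alpha\le2B$. All bounds below are uniform in $P\in\mathcal C$ and in the data.

### S2.1 The error in the operator

For $J\le n$ and any $z$, we claim that

$$
\|(H_az)_{\le J}\|\lesssim\eta\,(J^{1/2}\|z\|+\|z\|_\alpha). \tag{S4}
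$$

By (8), the coordinates $j\le J$ of $z$ contribute at most $2\eta J^{1/2}\|z\|$. Those with $2^iJ<j\le2^{i+1}J\wedge n$ contribute at most

$$
2\eta(2^{i+1}J)^{1/2}(2^iJ)^{-\alpha}\|z\|_\alpha,
$$

and these terms are summable because $\alpha>1/2$. The operators $G_a$ are uniformly bounded, so the coordinates $j>n$ contribute $O(n^{-\alpha}\|z\|_\alpha)$. This proves (S4).

### S2.2 The error in the odds

We have $G_a^\circ h_a=b_a-b_a^\circ-H_a\xi_a$. By (8) and (S4), $\|(G_a^\circ h_a)_{\le N}\|\lesssim\eta N^{1/2}$ for all $N\le n$. Apply Theorem 1(i) to $q_a^\circ h_a$, at a power of two $N\asymp n^{1/(2\alpha+2u+2)}$. This gives

$$
\|h_a\|\lessapprox N^{-\alpha}+\eta N^{u+1}\lessapprox N^{-\alpha}.
$$

The bound $N^{-\alpha}\lesssim M^{-1/2}$ is equivalent to $2\alpha^2+(2\alpha-1)u\ge1$. It holds because $\alpha>1/2$ and, by (4), $(2\alpha-1)t>\alpha$. Thus (S4) yields

$$
\|(H_ah_a)_{\le M}\|\lessapprox n^{-1/2}. \tag{S5}
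$$

### S2.3 Expansion of the causal effect

Let $f_X=\sum_aq_a(1+\xi_a)$. By (2),

$$
\tau(P)-\tau(P^\circ)=\sum_a\langle\theta^\circ,q_a^\circ h_a\rangle+\sum_a\int\theta^\circ(1+\xi_a)(q_a-q_a^\circ)+\int(\theta-\theta^\circ)f_X.
$$

Since $\psi_1$ and $\psi_2$ span the linear functions, (S4) with $J=2$ gives

$$
\Big|\int z(q_a-q_a^\circ)\Big|+\Big|\int z(q_a\mu_a-q_a^\circ\mu_a^\circ)\Big|\lesssim\eta\|z\|_\alpha.
$$

Moreover,

$$
(\mu_a-\mu_a^\circ)f_X=(f_X/q_a)\{(q_a\mu_a-q_a^\circ\mu_a^\circ)-\mu_a^\circ(q_a-q_a^\circ)\}.
$$

The multipliers $\theta^\circ(1+\xi_a)$, $f_X/q_a$ and $\mu_a^\circ f_X/q_a$ have bounded Sobolev norms by Assumption 3. Hence

$$
\tau(P)=\tau(P^\circ)+\sum_a\langle\theta^\circ,q_a^\circ h_a\rangle+O(\eta). \tag{S6}
$$

### S2.4 A good linear statistic

Fix $\delta>0$. Apply (7) to Theorem 1(ii), with $Sh=(K_a^\circ h)_{\le M}$. For large $n$, there are $g_a\in\mathrm{span}(\psi_1,\ldots,\psi_M)$ such that, for all $h$,

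$$
\|g_a\|\le M^{\delta-\alpha-v}/\varepsilon_M,\qquad|\langle\theta^\circ,h\rangle-\langle g_a,K_a^\circ h\rangle|\le M^{\delta-\alpha-v}\|h\|_\alpha.
$$

Define

$$
w(Z)=\tau(P^\circ)+g_A(Y)\{1-\Delta-\Delta\,\xi_A^\circ(X)\}.
$$

Since $b_a=G_a\xi_a$,

$$
E_Pw=\tau(P^\circ)+\sum_a\langle g_a,K_a^\circ(q_a^\circ h_a)\rangle+\sum_a\langle g_a,H_ah_a\rangle.
$$

Subtracting (S6) and using (S5), we obtain

$$
|E_Pw-\tau(P)|\lessapprox\eta+M^{\delta-\alpha-v}+n^{-1/2}\sum_a\|g_a\|\lesssim M^\delta n^{-\gamma}.
$$

Also $E_Pw^2\lesssim1+\sum_a\|g_a\|^2$, so the second term of $\ell(w)$ is $O(M^\delta n^{-\gamma})$. As $\delta$ is arbitrary, $\inf\ell\lessapprox n^{-\gamma}$.

When $s=pt$, the argument applies with $v=1/2$ for all large $n$. It also applies with $v=u$ for $n=\lceil M^{2\alpha+2u+1}\rceil$, where $M$ ranges over the infinite set of Theorem 1. $\square$
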